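\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ep}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bm}{\mathbf{m}}

\title{On the exact rate of convergence and the limit law for the longest common subsequences in localized hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be two words emitted, at equal mean speeds, by a stationary, irreducible and aperiodic finite hidden chain whose states may emit gaps. Let $LC_n$ be the length of the longest common subsequences of their first $n$ letters. Assume that the model is localized, meaning that $\gamma^*=\lim \E[LC_n]/n$ exceeds its value for independent words with the same marginal laws. We show that $\E[LC_n]=\gamma^*n-\kappa\upsilon\sqrt{n/(2\pi)}+o(\sqrt n)$. Here $\upsilon^2$ is the variance rate of the shift created by the gaps, and $\kappa>0$ is given by a Legendre transform of the limit curve of independent words. We identify the limit law of $LC_n$, which is not normal when $\upsilon>0$. If the chain also has a match state, then $\gamma^*$ is analytic in the nonzero parameters. If in addition there are no gaps, then $\E[LC_n]-\gamma^*n$ converges exponentially fast, and the limit law is normal, with positive variance unless $\gamma^*=1$.
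\end{abstract}

\noindent\emph{Keywords:} Longest common subsequences; rate of convergence; pair hidden Markov model; localization; skew-normal law.

\noindent\emph{Mathematics Subject Classification:} 60C05, 60F05; 60K35.

\section{Introduction}

The length of the longest common subsequences is the simplest of the scores used to decide whether two strings have a common origin. For words over a finite alphabet $\mathcal A$, let $LCS(X_1,\dots,X_n;Y_1,\dots,Y_m)$ be the largest $k$ for which one can find $i_1<\dots<i_k\le n$ and $j_1<\dots<j_k\le m$ with $X_{i_s}=Y_{j_s}$ for each $s$. We write $LC_n$ when $m=n$.

For two independent words with iid letters, $\E[LC_n]/n$ has a limit $\gamma^*$ by Chv\'atal and Sankoff \cite{CS}, and the error is $O(\sqrt{\log n/n})$ by Alexander \cite{A}. Houdr\'e and Kerchev \cite{HK} considered a pair of words emitted by a hidden Markov chain. For a stationary chain with symmetric emissions they proved
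\begin{equation}\label{eq:HK}
\gamma^*-2\beta^*-C\sqrt{\frac{\log n}{n}}\le \frac{\E[LC_n]}{n}\le\gamma^*,
\end{equation}
where $\beta^*$ is the $\beta$-mixing coefficient between the two words. The order $\sqrt{\log n/n}$ was recently obtained by Khalifa \cite{K} for more general alignment costs between two independent copies of a Markov chain.

The motivation given in \cite{HK} is the pair hidden Markov model of computational biology \cite[Chapter 4]{DEKM}. There a hidden state emits either two aligned letters or one letter facing a gap. The theorems of \cite{HK}, however, concern chains that emit one letter of each word at every step. \emph{What do the gaps do to the rate of convergence?}

We answer this question when the words are emitted at equal mean speeds and the score detects their relation. The latter means that $\gamma^*$ is larger than the constant $\gamma^\perp$ of independent words with the same marginal laws. We call such a model localized. For it $\beta^*=1$, so the lower bound in \eqref{eq:HK} is void. It turns out that the gaps change both the rate and the limit law. If the shift that they create between the words is diffusive, the rate is exactly $n^{-1/2}$ and the limit law is skewed. Without gaps the error is $O(1/n)$ and the limit law is normal. The rate in the remaining case $\gamma^*=\gamma^\perp$, which includes independent words, is not addressed here.

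Few asymptotic results are available for related words. Hwa and L\"assig \cite{HL} argued on physical grounds that the detection of similarity is a localization phenomenon. Lember, Matzinger and Vollmer \cite{LMV} studied two descendants of a common ancestor. Under an entropy condition, they proved that the extremal optimal alignments are at logarithmic distance from each other. Conditional lower bounds on the fluctuations for pairwise Markov chains are given in \cite{LMSZ}. For independent iid words, a central limit theorem is proved in \cite{HI} under a lower bound on the variance. The result closest in form to ours is due to Bukh and Cox \cite{BC}. They compare a random word with a periodic one, and find a correction of order $\sqrt n$ at the corners of the limit curve. Normal fluctuations in a localized phase are known for disordered polymers \cite{GT} and for last passage percolation with a defect line \cite{BSS}.

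Section~\ref{s:mean} proves mean convergence, for words of arbitrary relative lengths. Section~\ref{s:rate} contains the main result, which gives the rate and the limit law in localized models. Section~\ref{s:match} assumes in addition a match state. It proves that $\gamma^*$ is analytic and completes the picture for models without gaps. Two auxiliary lemmas are proved in the Appendix.

\emph{Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the model and on the parameters fixed beforehand, but not on the lengths of the words.}

\section{Mean convergence}\label{s:mean}

Let $Z=(Z_t)_{t\in\Z}$ be a stationary, irreducible and aperiodic Markov chain on a finite set $\mathcal S$. Given $Z$, let the pairs $(x_t,y_t)\in(\mathcal A\cup\{-\})^2$ be independent, with a law depending only on $Z_t$. Erasing the gap symbols ``$-$'' from $x_1x_2\cdots$ and $y_1y_2\cdots$ produces the words $X$ and $Y$. Let $N_t$ and $M_t$ be the numbers of letters among $x_1,\dots,x_t$ and $y_1,\dots,y_t$. We always assume equal mean speeds:
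\begin{equation}\label{eq:rho}
\rho:=\PP(x_1\in\mathcal A)=\PP(y_1\in\mathcal A)>0.
\end{equation}
The model of \cite{HK} is the case $\rho=1$. For a copy $Y'$ of $Y$ independent of $X$, and for $a,b\ge0$, set
\[
g(a,b):=\lim_{n\to\infty}\frac1n\,\E\big[LCS(X_1,\dots,X_{\lfloor an\rfloor};Y'_1,\dots,Y'_{\lfloor bn\rfloor})\big],\qquad \gamma^\perp:=g(1,1).
\]
The existence of this limit is checked below. Our first result says that the dependence between the words enters the limit curve through a single number. Compare \cite{BH}, which treats overlapping words.

\begin{prop}\label{prop:mean}
The limit $\gamma^*=\lim\E[LC_n]/n$ exists and $\gamma^*\ge\gamma^\perp$. Moreover, for $a,b\ge0$,
\begin{equation}\label{eq:curve}
\lim_{n\to\infty}\frac1n\,\E\big[LCS(X_1,\dots,X_{\lfloor an\rfloor};Y_1,\dots,Y_{\lfloor bn\rfloor})\big]
=\max_{0\le s\le a\wedge b}\{\gamma^*s+g(a-s,b-s)\}.
\end{equation}
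\end{prop}

We work in the time of the hidden chain, in which the hidden alignment is the diagonal. For $u,v\in\Z^2$, let $L(u,v)$ be the length of the longest common subsequences of $(x_i)_{u_1<i\le v_1}$ and $(y_j)_{u_2<j\le v_2}$, with the gaps erased. Write
\[
\bt=(t,t),\qquad L_{s,t}=L(\bs,\bt),\qquad |u|=|u_1|+|u_2|,
\]
and order $\Z^2$ coordinatewise. A \emph{path} has steps $(1,0)$, $(0,1)$ and $(1,1)$. Its \emph{score} is the number of its diagonal steps that end at a point $(i,j)$ with $x_i=y_j\in\mathcal A$. For $u\le v$, the largest score of a path from $u$ to $v$ is $L(u,v)$. The function $L$ is superadditive, and it is $1$-Lipschitz in each endpoint.

Let $G(w)$ be the mean of $L(\bo,w)$ when $y$ is replaced by an independent copy. Since $G$ is superadditive and $1$-Lipschitz, $h(w):=\lim G(\lfloor nw\rfloor)/n$ exists on $\mathbb R_+^2$. The function $h$ is homogeneous, superadditive, nondecreasing and $1$-Lipschitz, and
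\[
h(w)-o(|w|)\le G(w)\le h(w)\qquad\text{uniformly in }w\in\Z_+^2 .
\]
The law of large numbers for $N_t$ and $M_t$ now shows that $g$ exists and that $h=\rho g$. In the same way, Fekete's lemma gives $\lambda:=\lim\E[L_{0,n}]/n$, and $\gamma^*=\lambda/\rho$. Put $\lambda^\perp:=h(1,1)=\rho\gamma^\perp$.

The triples $W_t=(Z_t,x_t,y_t)$ form a finite, irreducible and aperiodic Markov chain, and we use two properties of it. The first is Paulin's Hoeffding inequality \cite{P}. If $F$ depends on at most $r$ of the $W_t$, and changing one of them changes $F$ by at most $a$, then
\begin{equation}\label{eq:hoeff}
\PP(|F-\E F|\ge z)\le2\exp\big(-c_0z^2/(a^2r)\big),\qquad z\ge0,
\end{equation}
where $c_0>0$ depends only on the model. The second is that the restrictions of $W$ to two intervals at distance $d$ are within $Ce^{-cd}$ of being independent, in total variation. Hence for every $k$ there is a $K$ such that
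\begin{equation}\label{eq:mix}
|\E L(u,v)-G(v-u)|\le1\qquad\text{if }u\le v,\quad |v-u|\le k,\quad |u_1-u_2|\ge K.
\end{equation}

Let $L^K(u,v)$ be the largest score of a path from $u$ to $v$ contained in $\{(i,j):|i-j|\ge K\}$. It is $-\infty$ if there is no such path.

\begin{lem}\label{lem:basic}
For every $\ep>0$ there is an integer $K\ge1$ such that, for all $u\le v$ and with $r=|v-u|$, each of the following statements fails with probability at most $Ce^{-cr}$.
\begin{enumerate}
\item[(a)] $L^K(u,v)\le h(v-u)+\ep r$.
\item[(b)] If $u$ is on the diagonal, then $L(u,v)\ge h(v-u)-\ep r$.
\item[(c)] If $u=\bs$ and $v=\bt$, then $|L_{s,t}-\lambda(t-s)|\le\ep r$, and the number of letters of each word emitted during $(s,t]$ is within $\ep r$ of $\rho(t-s)$.
\end{enumerate}
\end{lem}

\begin{proof}
It is enough to treat large $r$. Part (c) follows from \eqref{eq:hoeff} and the definition of $\lambda$.

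For (a) we count partitions, as in \cite{LMT,HK}. Fix $k\ge4/\ep$, and take $K$ from \eqref{eq:mix} for $k+1$. Any admissible path can be cut at points $u=z_0\le\dots\le z_J=v$, with $J=\lceil r/k\rceil\le2r/k$ and $|z_j-z_{j-1}|\le k+1$. Its score is at most $\Sigma=\sum_jL(z_{j-1},z_j)$. For a fixed sequence $(z_j)$, \eqref{eq:mix} and superadditivity give
\[
\E\Sigma\le h(v-u)+J\le h(v-u)+\ep r/2 .
\]
There are at most $(k+2)^{2J}$ such sequences, and \eqref{eq:hoeff} applies to $\Sigma$ with $a=2$. So (a) fails with probability at most $2(k+2)^{4r/k}e^{-c_0\ep^2r/16}$. This decays exponentially if $k$ is large enough.

For (b), take $u=\bo$ and, say, $v_1\ge v_2$. Fix $k\ge40/\ep$ such that $G(w)\ge h(w)-\ep|w|/8$ when $|w|\ge k$. Let $J=\lfloor r/(k+2)\rfloor$ and $w=\lfloor v/J\rfloor$, so that $k\le|w|\le2k+4$ and $|v-Jw|\le2J$. Take $K'$ from \eqref{eq:mix} for $2k+4$, and apply \eqref{eq:mix} to the $J$ boxes between the points $(K',0)+jw$, $0\le j\le J$. This gives
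\[
\E L(\bo,v)\ge J(G(w)-1)-2K'-2J\ge h(v)-\ep r/4-2K',
\]
and \eqref{eq:hoeff} concludes.
\end{proof}

Let $\mathcal E_n(\ep)$ be the event that (a)--(c) hold for all $u\le v$ in $[0,n]^2$, with $\ep r$ replaced by $\ep r+n^{1/4}$. These inequalities are trivial when $r\le n^{1/4}$. A union bound therefore gives $\PP(\mathcal E_n(\ep))\to1$.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Parts (b) and (c) give $\lambda\ge\lambda^\perp$. Let $v\in[0,n]^2$ with, say, $v_1\ge v_2$. We claim that on $\mathcal E_n(\ep)$ there is an $s\in[0,v_2]$ with
\begin{equation}\label{eq:last}
L(\bo,v)\le L_{0,s}+h(v-\bs)+\ep|v-\bs|+n^{1/4}+K .
\end{equation}
If $v_1-v_2\le K$, take $s=v_2$. Otherwise let $u=(s+K,s)$ be the last point of an optimal path with $u_1-u_2\le K$. Then $L(\bo,v)\le L_{0,s}+K+L^K(u,v)$, and (a) gives \eqref{eq:last}.

Conversely, $L(\bo,v)\ge L_{0,s}+L(\bs,v)$ for every $s\in[0,v_2]$. By (b) and (c), on $\mathcal E_n(\ep)$ and for large $n$,
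\[
\Big|L(\bo,v)-\max_{0\le s\le v_2}\{\lambda s+h(v-\bs)\}\Big|\le3\ep n .
\]
Since $\ep$ is arbitrary, \eqref{eq:curve} follows from the law of large numbers for $N_t$ and $M_t$.
\end{proof}

\section{Rate of convergence}\label{s:rate}

\begin{defn}
The model is \emph{localized} if $\gamma^*>\gamma^\perp$.
\end{defn}

For a localized model, set
\[
\theta_X:=\max_{s\ge0}\{g(1+s,s)-\gamma^*s\},\qquad
\theta_Y:=\max_{s\ge0}\{g(s,1+s)-\gamma^*s\},\qquad
\kappa:=\gamma^*-\theta_X-\theta_Y .
\]
The maxima exist because $g(1+s,s)$ and $g(s,1+s)$ are at most $1+\gamma^\perp s$. One may think of $\theta_X$ as the value of a surplus letter at the end of $X$. An alignment profits from such letters by leaving the hidden alignment early and treating the rest of the words as unrelated. The effect of the gaps is measured by
\[
\upsilon^2:=\lim_{t\to\infty}\frac{\Var(N_t-M_t)}{\rho t},\qquad \upsilon\ge0 .
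\]
By the usual criterion for additive functionals of a finite chain, $\upsilon>0$ if and only if some cycle of $W$ emits different numbers of letters in the two words. Our main result is the following.

\begin{thm}\label{thm:main}
Let the model be localized. Then $\kappa\ge\gamma^*-\gamma^\perp>0$ and
\begin{equation}\label{eq:rate}
\frac{\E[LC_n]}{n}=\gamma^*-\frac{\kappa\upsilon}{\sqrt{2\pi n}}+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
Moreover, there is a centered, possibly degenerate, Gaussian vector $(\Gamma,\Delta)$ with $\Var\Delta=\upsilon^2$ such that
\begin{equation}\label{eq:law}
\frac{LC_n-\gamma^*n}{\sqrt n}\longrightarrow\Gamma-\frac\kappa2|\Delta|
\end{equation}
in law and with all moments. If $\upsilon>0$, the limit has positive variance and a negative third central moment, and so it is not normal. If the processes $(x,y)$ and $(y,x)$ have the same law, then $\Gamma$ and $\Delta$ are independent.
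\end{thm}

The first ingredient is that good paths keep returning to the diagonal. From now on the model is localized. Let $\delta=(\lambda-\lambda^\perp)/10$, let $K$ be given by Lemma~\ref{lem:basic} for $\ep=\delta$, and put $\D=\{u\in\Z^2:|u_1-u_2|\le K\}$. The \emph{defect} of a path from $u$ to $v$ is $L(u,v)$ minus its score. The defect of a subpath is at most that of the whole path.

Call a pair $u\le v$ of points of $\D$ \emph{bad} if $L^K(u,v)>L(u,v)-\delta|v-u|$. With $\sup\emptyset=0$, define the stationary sequence
\[
R_t:=K+2+\sup\big\{|v-u|:\ (u,v)\text{ is bad},\ u_1+u_2\le2t\le v_1+v_2\big\}.
\]

\begin{lem}\label{lem:loc}
We have $\PP(R_0\ge r)\le Ce^{-cr}$. Let $u,v\in\D$ satisfy $u\le\bt\le v$. Then every path from $u$ to $v$ with defect at most $d$ contains a point $z$ with $|z-\bt|\le R_t+d/\delta$. Consequently
\begin{equation}\label{eq:add}
0\le L(u,v)-L(u,\bt)-L(\bt,v)\le2R_t ,
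\end{equation}
and
\begin{equation}\label{eq:O1}
\lambda n-2\E R_0\le\E[L_{0,n}]\le\lambda n .
\end{equation}
\end{lem}

\begin{proof}
Let $u\le v$ be in $\D$ and let $r=|v-u|$. By (a), (c) and the Lipschitz property, outside an event of probability $Ce^{-cr}$,
\[
L^K(u,v)\le\lambda^\perp r/2+\delta r+2K,\qquad L(u,v)\ge\lambda r/2-\delta r-4K .
\]
The two bounds differ by $3\delta r-6K$. So the pair is bad with probability at most $Ce^{-cr}$. At most $(r+1)(2K+1)^2$ pairs with a given $r$ enter the definition of $R_0$, and the tail bound follows.

Now take a path as in the statement. Among its points in $\D$, let $u'$ be the last with coordinate sum at most $2t$, and let $v'$ be the first with coordinate sum at least $2t$. Put $r=|v'-u'|$. Then
\begin{equation}\label{eq:near}
|u'-\bt|=\max\{|u_1'+u_2'-2t|,\,|u_1'-u_2'|\}\le\max\{r,K\}.
\end{equation}
If $r>2$, the subpath from $u'$ to $v'$ lies in $\{|i-j|\ge K\}$. Then either $(u',v')$ is bad, and $r\le R_t$, or this subpath has defect at least $\delta r$, and $r\le d/\delta$. In all cases $z=u'$ works.

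Taking $d=0$ and moving $z$ to $\bt$ gives \eqref{eq:add}. Thus $\E L_{0,n}$ is superadditive and $\E L_{0,n}+2\E R_0$ is subadditive, which gives \eqref{eq:O1}.
\end{proof}

The second ingredient follows from \eqref{eq:add} by Bernstein's blocking method. Its proof is in the Appendix.

\begin{lem}\label{lem:clt}
The vector $t^{-1/2}(L_{0,t}-\lambda t,\,N_t-\rho t,\,M_t-\rho t)$ converges in law to a centered, possibly degenerate, Gaussian vector.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_X$ and $s_Y$ attain the maxima defining $\theta_X$ and $\theta_Y$. By superadditivity of $g$,
\[
\theta_X+\theta_Y\le\gamma^\perp(1+s_X+s_Y)-\gamma^*(s_X+s_Y)\le\gamma^\perp ,
\]
which is the bound on $\kappa$.

Let $S$ and $T$ be the times at which $X_n$ and $Y_n$ are emitted, so that $LC_n=L(\bo,(S,T))$. Put
\[
\tau=\lfloor n/\rho\rfloor,\qquad \xi=n-N_\tau,\qquad \eta=n-M_\tau .
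\]
Both $\xi$ and $\eta$ are $O_{\PP}(\sqrt n)$. Fix a small $\ep>0$. We work on the intersection of $\mathcal E_{2\tau}(\ep)$ with $\{\max_{0\le t\le2\tau}R_t\le n^{1/4}\}$, whose probability tends to one. There (c) gives $S,T\le2\tau$. Since $\ep$ is arbitrary, (c) and \eqref{eq:add} also give
\begin{gather}
S-\tau=\xi/\rho+o_{\PP}(\sqrt n),\qquad T-\tau=\eta/\rho+o_{\PP}(\sqrt n),\label{eq:ST}\\
L_{0,S\wedge T}=L_{0,\tau}+\gamma^*(\xi\wedge\eta)+o_{\PP}(\sqrt n).\label{eq:min}
\end{gather}

It remains to compare $LC_n$ with $L_{0,S\wedge T}$. Suppose that $d:=S-T\ge0$. The function
\[
\phi(a):=\sup_{s\ge0}\{h(1+s,s)-as\}
\]
is finite and convex for $a>\lambda^\perp$. Hence it is continuous at $\lambda$, where its value is $\rho\theta_X$.

Apply \eqref{eq:last} with $v=(S,T)$, and write $m=T-s$. By superadditivity and (c),
\[
L_{0,s}\le L_{0,T}-L_{s,T}\le L_{0,T}-(\lambda-2\ep)m+O(n^{1/4}).
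\]
Therefore, provided $4\ep<\lambda-\lambda^\perp$,
\begin{align*}
LC_n-L_{0,T}&\le h(m+d,m)-(\lambda-4\ep)m+\ep d+O(n^{1/4})\\
&\le\big(\phi(\lambda-4\ep)+\ep\big)d+O(n^{1/4}).
\end{align*}
For the lower bound take instead $m=\lfloor s_Xd\rfloor$ and $s=T-m$, which is nonnegative with probability tending to one. By \eqref{eq:add}, (b) and (c),
\begin{align*}
LC_n-L_{0,T}&\ge L(\bs,(S,T))-L_{s,T}-2R_s\\
&\ge h(m+d,m)-(\lambda+4\ep)m-\ep d-O(n^{1/4})\\
&\ge\big(\phi(\lambda)-(4s_X+1)\ep\big)d-O(n^{1/4}).
\end{align*}
The case $T\ge S$ is symmetric. Letting $\ep\to0$, we obtain
\[
LC_n=L_{0,S\wedge T}+\rho\theta_X(S-T)_++\rho\theta_Y(T-S)_++o_{\PP}(\sqrt n).
\]
Together with \eqref{eq:ST} and \eqref{eq:min}, this yields
\begin{equation}\label{eq:decomp}
LC_n=\Big[L_{0,\tau}+\frac{\gamma^*}2(\xi+\eta)+\frac{\theta_X-\theta_Y}2(\xi-\eta)\Big]-\frac\kappa2|\xi-\eta|+o_{\PP}(\sqrt n).
\end{equation}
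Subtract $\gamma^*n$ from the bracket, and divide it and $\xi-\eta$ by $\sqrt n$. By Lemma~\ref{lem:clt}, the two converge jointly to a centered Gaussian vector $(\Gamma,\Delta)$. This proves convergence in law in \eqref{eq:law}.

Adding or removing a letter changes the score by at most one, so $|LC_n-L_{0,\tau}|\le|\xi|+|\eta|$. By \eqref{eq:hoeff} and \eqref{eq:O1}, every moment of $\xi/\sqrt n$, $\eta/\sqrt n$ and $(LC_n-\gamma^*n)/\sqrt n$ is bounded. Hence all moments converge, and $\Var\Delta=\upsilon^2$. Since $\E|\Delta|=\upsilon\sqrt{2/\pi}$, we get \eqref{eq:rate}.

Let $V=|\Delta|-\E|\Delta|$. Since $(\Gamma,\Delta)$ and $(-\Gamma,-\Delta)$ have the same law, the variance and the third central moment of the limit are
\[
\E\Gamma^2+\frac{\kappa^2}4\E V^2\qquad\text{and}\qquad-\frac{3\kappa}2\E[\Gamma^2V]-\frac{\kappa^3}8\E V^3 .
\]
Let $\upsilon>0$, and write $\Gamma=a\Delta+\Gamma'$ with $\Gamma'$ independent of $\Delta$. Then $\E[\Gamma^2V]=a^2\operatorname{Cov}(\Delta^2,|\Delta|)\ge0$. Also $\E V^2>0$ and $\E V^3=\upsilon^3\sqrt{2/\pi}\,(4/\pi-1)>0$. This gives the stated signs.

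Finally, if the law is invariant under exchange of $x$ and $y$, then $\theta_X=\theta_Y$. So $(\Gamma,\Delta)$ and $(\Gamma,-\Delta)$ have the same law, and $\Gamma$ and $\Delta$ are independent.
\end{proof}

\begin{rem}\label{rem:main}
(i) Consider the three-state model of \cite[Chapter 4]{DEKM}. The match state moves to each of two gap states with probability $p_o\in(0,1/2)$. A gap state is repeated with probability $p_e<1$, and otherwise returns to the match state. Suppose that every emitted letter is uniform on $\mathcal A$, and that the match state emits two equal letters with probability $p$. Splitting time at the visits to the match state gives
\[
\upsilon^2=\frac{2p_o(1+p_e)}{(1-p_e)(1-p_e+p_o)}>0,\qquad \gamma^*\ge f:=\frac{p(1-p_e)}{1-p_e+p_o}.
\]
Here $f$ is the fraction of conserved letters, and $\gamma^\perp$ is the Chv\'atal--Sankoff constant. So for binary words the model is localized as soon as $f>0.82628$, by \cite{L}. For any fixed $f>0$ it is localized when the alphabet is large enough, by \cite{KLM}. For a localized model with symmetric emissions, the limit in \eqref{eq:law} is a skew-normal law, possibly the extreme half-normal one.

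(ii) Theorem~\ref{thm:main} holds for any initial distribution. Indeed, couple the chain with a stationary one, using the same emissions after the meeting time. The two values of $LC_n$ differ by at most twice that time, which has exponential tails.

(iii) In a localized model, the event $\{LC_n>n(\gamma^*+\gamma^\perp)/2\}$ has probability tending to one. For independent words with the same marginal laws, its probability tends to zero. This is why $\beta^*=1$ in \eqref{eq:HK}.
\end{rem}

\section{Models with a match state}\label{s:match}

When there are no gaps, $LC_n=L_{0,n}$, and \eqref{eq:O1} bounds the error by $C/n$. More can be said under a mild assumption on the emissions.

\begin{defn}
A \emph{match state} is a state of $Z$ which follows itself with positive probability, and which emits each pair $(\alpha,\alpha)$, $\alpha\in\mathcal A$, with positive probability.
\end{defn}

\begin{thm}\label{thm:match}
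Let the model be localized and have a match state.
\begin{enumerate}
\item[(i)] There is a constant $\nu\ge0$ such that $\E[L_{0,n}]=\lambda n-\nu+O(e^{-cn})$.
\item[(ii)] Near the given model, $\lambda$ is a real analytic function of the nonzero transition and emission probabilities. Hence so is $\gamma^*=\lambda/\rho$, among the models satisfying \eqref{eq:rho}.
\item[(iii)] If there are no gaps, then
\[
\frac{\E[LC_n]}n=\gamma^*-\frac\nu n+O(e^{-cn}),\qquad
\frac{LC_n-\gamma^*n}{\sqrt n}\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in law},
\]
and $\sigma^2>0$ if and only if $\gamma^*<1$.
\end{enumerate}
\end{thm}

The main step is to show that optimal paths with different endpoints can be made to meet. We do this by a local modification, a device used for first passage geodesics in \cite{LN}. Inserting an arbitrary common word is not enough, since its letters might also help paths far from the diagonal. We therefore replace a window of both words by one of its own longest common subsequences. Apart from a bounded number of letters, this only deletes letters, so it creates no new competitor. We need to know that this subsequence is not periodic. The following lemma is proved in the Appendix. A factor is a block of consecutive letters.

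\begin{lem}\label{lem:per}
Fix $Q\ge1$. With probability tending to one as $m\to\infty$, no longest common subsequence of the words emitted during $(0,m]$ has a factor of length at least $m^{3/4}$ and period at most $Q$.
\end{lem}

Call $t$ an \emph{$r$-cut time} if $L(u,v)=L(u,\bt)+L(\bt,v)$ for all $u,v\in\D$ with $u\le(t-r,t-r)$ and $v\ge(t+r,t+r)$.

\begin{lem}\label{lem:cut}
Under the assumptions of Theorem~\ref{thm:match}, there is an $r$ such that $0$ is an $r$-cut time with positive probability.
\end{lem}

\begin{proof}
Choose $B$ with $\PP(R_0\le B)\ge0.9$. Put
\[
s_0=|\mathcal S|,\qquad B'=B+(4B+4s_0)/\delta,\qquad Q=\lceil 4s_0+2B'\rceil .
\]
For large $m$, the following hold together with positive probability: $R_0\le B$, $R_m\le B$, $|L_{0,m}-\lambda m|\le m^{3/4}$, and the conclusion of Lemma~\ref{lem:per}. Fixing also the values of $W_0,\dots,W_{m+1}$, we obtain an event $\mathcal H$ of positive probability. Fix a longest common subsequence $w$ of the window $(0,m]$, together with its positions in the two words. Let $\ell=L_{0,m}$ be its length.

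On $\mathcal H$, define a sequence $W'$ by replacing $W_1,\dots,W_m$ with three strings:
\begin{itemize}
\item a connecting string of at most $s_0$ steps leading from $Z_0$ to the match state;
\item $\ell$ steps in the match state, emitting $(w_1,w_1),\dots,(w_\ell,w_\ell)$;
\item a connecting string of at most $s_0$ steps leading to $Z_{m+1}$.
\end{itemize}
The connecting strings are chosen to have positive probability. The new window has length $m'\le\ell+2s_0$, and the later steps are shifted accordingly. By the Markov property, the image $\mathcal H'$ of $\mathcal H$ has positive probability, and the law of $W'$ given $\mathcal H$ is the law of $W$ given $\mathcal H'$. Write $L'$ for scores computed in $W'$.

Let $u\le\bo$ and $v\ge\bm$ be in $\D$, and let $v'=v+(m'-m,m'-m)$. By \eqref{eq:add}, used twice,
\begin{equation}\label{eq:surgery}
L'(u,v')\ge L(u,\bo)+\ell+L(\bm,v)\ge L(u,v)-4B .
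\end{equation}
Take an optimal set of matched pairs for $L'(u,v')$. Discard the pairs that use a letter of a connecting string. There are at most $4s_0$ of them. Through the fixed positions of $w$, the remaining pairs become matched pairs in $W$. By \eqref{eq:surgery}, they lie on a path from $u$ to $v$ with defect at most $4B+4s_0$. By Lemma~\ref{lem:loc}, this path passes within $B'$ of $\bo$ and within $B'$ of $\bm$.

On a path through a point $z$, at most $|z|$ matched pairs have one index $\le0$ and the other $>0$. So at most $B'$ of our pairs straddle $0$, and likewise at most $B'$ straddle $m$. At most $L(u,\bo)$ pairs have both indices $\le0$, and at most $L(\bm,v)$ have both indices $>m$. By the first inequality in \eqref{eq:surgery}, at least $\ell-Q$ pairs therefore match $w$ with itself.

These pairs leave at most $Q$ letters unmatched in each copy of $w$. Indexed by positions in $w$, they thus form at most $2Q+1$ runs
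\[
(i,i+p),\ (i+1,i+1+p),\ \dots,\qquad |p|\le Q .
\]
A run with $p\ne0$ exhibits a factor of $w$ with period $|p|$, so it is shorter than $m^{3/4}$. Since $\ell\sim\lambda m$, for large $m$ more than $\lceil\ell/2\rceil$ of the pairs have $p=0$. Hence the optimal set contains pairs $(i,i)$ and $(i',i')$ with $i\le\lfloor\ell/2\rfloor<i'$.

Between these two pairs we may follow the diagonal, where every letter is matched, without losing score. So in $W'$ the time at which $w_{\lfloor\ell/2\rfloor}$ is emitted is an $m'$-cut time. This time is the same for all sequences in $\mathcal H'$, and the lemma follows by stationarity.
\end{proof}

With the convention $L_{s,t}=0$ for $s\ge t$, define
\[
D_{s,t}:=L_{s,t}-L_{s+1,t}-L_{s,t-1}+L_{s+1,t-1},\qquad s<t .
\]
This is a function of $W_{s+1},\dots,W_t$, bounded by $2$ in absolute value, and
\begin{equation}\label{eq:mobius}
L_{s,t}=\sum_{s\le i<j\le t}D_{i,j}.
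\end{equation}

\begin{lem}\label{lem:D}
Under the assumptions of Theorem~\ref{thm:match}, $\PP(D_{0,n}\ne0)\le Ce^{-cn}$.
\end{lem}

\begin{proof}
Fix a large $m$, and consider the $J=\lfloor n/(10m)\rfloor$ windows $(10jm,10(j+1)m]$, $0\le j<J$. Window $j$ has two \emph{gates}. They are the sets $\{z\in\D:|z-\bt|\le m\}$ with centers $t=10jm+m$ and $t=10jm+9m$. Call the window \emph{good} if there is a $t^*\in[10jm+4m,10jm+6m]$ such that
\[
L(u,v)=L(u,\bt^*)+L(\bt^*,v)
\]
for all $u$ in its first gate and all $v$ in its second gate. This event depends only on the $W_t$ in the window. By Lemma~\ref{lem:cut} and the ergodic theorem, its probability tends to one as $m\to\infty$.

Choose $m>\max\{K+2,2/\delta\}$ so that this probability is at least $3/4$ and $\PP(R_0>m)\le1/40$. By \eqref{eq:hoeff}, more than $J/2$ windows are good, except with probability $Ce^{-cn}$.

Next we show that optimal paths miss few gates. Let $s\in\{0,1\}$ and $t\in\{n-1,n\}$. Let $F$ be the maximum, over paths from $\bs$ to $\bt$, of the score plus the number of gates missed. Suppose that a maximizing path misses the gate centered at $t_0$. Define $u'$, $v'$ and $r$ at time $t_0$ as in the proof of Lemma~\ref{lem:loc}. By \eqref{eq:near}, $r>m$.

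Assume that $(u',v')$ is not bad, and replace the subpath from $u'$ to $v'$ by an optimal one. The score increases by at least $\delta r$. The centers of the gates met by the new subpath lie in an interval of length $r/2+m$, and they are at least $2m$ apart. So there are at most $2r/m<\delta r$ such gates, which contradicts maximality. Hence $(u',v')$ is bad, and $R_{t_0}>m$.

It follows that $F-L_{s,t}$ is at most the number of centers $t_0$ with $R_{t_0}>m$. Thus $\E[F-L_{s,t}]\le J/20$. Inequality \eqref{eq:hoeff} applies to $F-L_{s,t}$ with $a=4$. So $F-L_{s,t}\le J/10$, except with probability $Ce^{-cn}$. On the other hand, an optimal path from $\bs$ to $\bt$ misses at most $F-L_{s,t}$ gates.

Choose an optimal path for each of the four pairs $(s,t)$. Outside the exceptional events, they miss at most $4J/10$ gates in total. So all four pass through both gates of some good window. For the corresponding $t^*$ we have $L_{s,t}=L_{s,t^*}+L_{t^*,t}$ in all four cases. This gives $D_{0,n}=0$.
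\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
(i) By \eqref{eq:mobius}, $\E[L_{0,n}]=\sum_{k=1}^n(n-k+1)\E[D_{0,k}]$. Lemma~\ref{lem:D} gives the expansion, with
\begin{equation}\label{eq:series}
\lambda=\sum_{k\ge1}\E[D_{0,k}],\qquad \nu=\sum_{k\ge1}(k-1)\E[D_{0,k}].
\end{equation}
We have $\nu\ge0$ by \eqref{eq:O1}.

(ii) We make the parameters complex, as is done for entropy rates in \cite{HM}. The probability of a string $(W_1,\dots,W_k)$ is a stationary probability of $Z$ times a product of $2k-1$ parameters. The stationary probabilities are rational functions of the parameters, regular and nonzero at the given model.

Perturb the nonzero parameters by complex amounts of relative size at most $\ep$, keeping the row sums equal to one. For small $\ep$, the modulus of the weight of each string grows by a factor of at most $2(1+\ep)^{2k}$. By Lemma~\ref{lem:D}, the continuation of $\E[D_{0,k}]$ is then bounded by $C(1+\ep)^{2k}e^{-ck}$. So for small $\ep$ the first series in \eqref{eq:series} converges uniformly, and its sum is analytic. For real parameters, its partial sums are $\E[L_{0,n}]-\E[L_{0,n-1}]$ in the perturbed model. Their limit is therefore the constant $\lambda$ of that model.

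(iii) Here $LC_n=L_{0,n}$, $\lambda=\gamma^*$ and $\upsilon=0$. The expansion follows from (i). The normal limit follows from Theorem~\ref{thm:main}, with $\sigma^2=\lim\Var(L_{0,n})/n$. If $\gamma^*=1$, then $n-LC_n$ is nonnegative with bounded mean, and so $\sigma=0$.

Suppose now that $\lambda<1$ and $\sigma=0$. By Lemma~\ref{lem:D}, the stationary sequences
\[
f_i=\sum_{j>i}D_{i,j},\qquad e_t=\sum_{i<t<j}D_{i,j}
\]
are square integrable, and $\E f_0=\lambda$. By \eqref{eq:mobius},
\begin{equation}\label{eq:rep}
L_{s,t}-\sum_{i=s}^{t-1}f_i+e_t\longrightarrow0\quad\text{in }L^2,\text{ as }t-s\to\infty .
\end{equation}
Truncating $f_0$ at $j\le k/2$ and using mixing gives $|\operatorname{Cov}(f_0,f_k)|\le Ce^{-ck}$. Hence $\Var(f_0+\dots+f_{n-1})=\sigma^2n+O(1)$ is bounded. By Leonov's theorem \cite{Le}, a centered stationary sequence whose partial sums are bounded in $L^2$ is a coboundary. So $f_i-\lambda=\chi_{i+1}-\chi_i$, where $\chi_i$ is a fixed square integrable function of $W$ shifted by $i$. Then \eqref{eq:rep} becomes
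\begin{equation}\label{eq:cob}
L_{s,t}-\lambda(t-s)=\chi_t-e_t-\chi_s+o_{\PP}(1).
\end{equation}

Return to $W$ and $W'$ from the proof of Lemma~\ref{lem:cut}, and condition on $\mathcal H$. Both have laws with bounded density with respect to the stationary law. Apply \eqref{eq:cob} to $W$ on $(-n,m+n]$ and to $W'$ on $(-n,m'+n]$. The variables $\chi_0$ and $e_0$ can be approximated in probability by functions of finitely many coordinates, and $W$ and $W'$ agree outside their windows. So the difference of the two right-hand sides tends to zero in probability as $n\to\infty$.

By \eqref{eq:surgery}, however, the left-hand side for $W'$ exceeds that for $W$ by at least $\lambda(m-m')-4B$. Since $0<\lambda<1$ and $m'\sim\lambda m$, this is at least $1$ if $m$ was chosen large enough. This contradiction shows that $\sigma>0$.
\end{proof}

\begin{rem}
Let $X$ consist of iid fair bits, and obtain $Y$ by flipping each bit independently with probability $p$. For $0<p<0.1737$ we have $\gamma^*\ge1-p>\gamma^\perp$, by \cite{L}. Also $\gamma^*<1$. Otherwise the conditional entropy of $Y_1,\dots,Y_n$ given $X_1,\dots,X_n$ would be $o(n)$. So on this interval $\gamma^*$ is analytic in $p$, $\E[LC_n]-\gamma^*n$ converges exponentially fast, and $LC_n$ satisfies a nondegenerate central limit theorem. Now add gap states as in Remark~\ref{rem:main}(i), with any sufficiently small $p_o>0$. The rate becomes exactly $n^{-1/2}$, and the limit law is no longer normal.
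\end{rem}

\appendix
\section{Proofs of two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Fix a linear combination of $L_{s,t}$, $N_t-N_s$ and $M_t-M_s$, and let $F_{s,t}$ be this combination minus its mean. By \eqref{eq:O1} and the Cram\'er--Wold device, it is enough to show that $F_{0,n}/\sqrt n$ is asymptotically normal. By \eqref{eq:hoeff}, $\E F_{0,n}^4\le Cn^2$. In particular $\sigma_n:=\|F_{0,n}\|_2/\sqrt n$ is bounded.

Let $n^{0.6}\le k\le n^{0.9}$, $l=\lceil\log^2n\rceil$ and $J=\lfloor n/(k+l)\rfloor$. Divide $(0,n]$ into $J$ blocks of length $k$, each followed by an interval of length $l$, and a remainder shorter than $k+l$. Applying \eqref{eq:add} at each division point gives
\[
\Big\|F_{0,n}-\sum_{j=0}^{J-1}F_{j(k+l),\,j(k+l)+k}\Big\|_2\le C\big(Jl+\sqrt{k+l}\big)\le Cn^{0.45}.
\]
The $J$ summands are bounded by $Cn$. They can be coupled with independent copies of $F_{0,k}$, except with probability $CJe^{-cl}$, which decays faster than any power of $n$. Since $Jk=n-O(n^{0.9})$, it follows that
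\[
|\sigma_n-\sigma_k|\le Cn^{-0.05}.
\]
If $n$ is large and $n\le n'\le n^{1.4}$, then $k=\lfloor n^{0.9}\rfloor$ is admissible for both $n$ and $n'$. Hence $|\sigma_n-\sigma_{n'}|\le Cn^{-0.05}$. Iterating along $n,\lfloor n^{1.4}\rfloor,\dots$ shows that $(\sigma_n)$ converges.

Finally $J\,\E F_{0,k}^4/n^2\le Ck/n\to0$. So Lyapunov's theorem applies to the independent copies, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
The reason is that a fixed periodic word is embedded in each of the two words separately, so it cannot profit from their dependence.

There are finitely many infinite words with period at most $Q$. Fix one of them. Let $A(i,j)$ be the length of its longest prefix that is a subsequence of $x_{i+1}\cdots x_j$, and define $A'(i,j)$ in the same way from $y$. Changing one $W_t$ changes these lengths by at most $Q$, since one may drop a full period containing the affected letter.

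For $\bo\le u\le v\le\bm$, the shorter of the two prefixes is a common subsequence. This is also true when $y$ is replaced by an independent copy. By \eqref{eq:hoeff},
\[
\min\{\E A(u_1,v_1),\E A'(u_2,v_2)\}\le G(v-u)+C\sqrt m\le h(v-u)+C\sqrt m .
\]
Now use \eqref{eq:hoeff}, Lemma~\ref{lem:loc} and a union bound. With probability tending to one, the following hold for all these periodic words, all $\bo\le u\le v\le\bm$ and all $0\le s\le t\le m$:
\[
\min\{A(u_1,v_1),A'(u_2,v_2)\}\le h(v-u)+2m^{2/3},\qquad L_{s,t}\ge\lambda(t-s)-m^{2/3},\qquad R_t\le m^{1/4}.
\]

On this event, an optimal path from $\bo$ to $\bm$ passes within $m^{1/4}$ of every point $\bt$, $0\le t\le m$. Being monotone, it stays within $2m^{1/4}+1$ of the diagonal. So for two of its points $u\le v$, with $r=|v-u|$ and $m$ large,
\[
L(u,v)\ge\lambda r/2-2m^{2/3},\qquad h(v-u)\le\lambda^\perp r/2+m^{2/3}.
\]
Suppose that the letters matched between $u$ and $v$ form a word with period at most $Q$. This word has length $L(u,v)$, and it is a prefix of one of our periodic words. Hence $L(u,v)\le h(v-u)+2m^{2/3}$. It follows that $(\lambda-\lambda^\perp)r/2\le5m^{2/3}$. So the word has length $O(m^{2/3})$, which is less than $m^{3/4}$ for large $m$.
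\end{proof}

\begin{thebibliography}{99}

\bibitem{A} \textsc{Alexander, K. S.} (1994). The rate of convergence of the mean length of the longest common subsequence. \textit{Ann. Appl. Probab.} \textbf{4}, 1074--1082.

\bibitem{BSS} \textsc{Basu, R., Sidoravicius, V., Sly, A.} (2014). Last passage percolation with a defect line and the solution of the slow bond problem. arXiv:1408.3464.

\bibitem{BC} \textsc{Bukh, B., Cox, C.} (2022). Periodic words, common subsequences and frogs. \textit{Ann. Appl. Probab.} \textbf{32}, 1295--1332.

\bibitem{BH} \textsc{Bukh, B., Hogenson, R.} (2018). Length of the longest common subsequence between overlapping words. arXiv:1803.03238.

\bibitem{CS} \textsc{Chv\'atal, V., Sankoff, D.} (1975). Longest common subsequences of two random sequences. \textit{J. Appl. Probab.} \textbf{12}, 306--315.

\bibitem{DEKM} \textsc{Durbin, R., Eddy, S., Krogh, A., Mitchison, G.} (1998). \textit{Biological Sequence Analysis}. Cambridge University Press.

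\bibitem{GT} \textsc{Giacomin, G., Toninelli, F. L.} (2006). The localized phase of disordered copolymers with adsorption. \textit{ALEA} \textbf{1}, 149--180.

\bibitem{HM} \textsc{Han, G., Marcus, B.} (2006). Analyticity of entropy rate of hidden Markov chains. \textit{IEEE Trans. Inform. Theory} \textbf{52}, 5251--5266.

\bibitem{HI} \textsc{Houdr\'e, C., I\c{s}lak, \"U.} (2014). A central limit theorem for the length of the longest common subsequences in random words. arXiv:1408.1559.

\bibitem{HK} \textsc{Houdr\'e, C., Kerchev, G.} (2017). On the rate of convergence for the length of the longest common subsequences in hidden Markov models. arXiv:1712.09881.

\bibitem{HL} \textsc{Hwa, T., L\"assig, M.} (1996). Similarity detection and localization. \textit{Phys. Rev. Lett.} \textbf{76}, 2591--2594.

\bibitem{K} \textsc{Khalifa, O.} (2026). Consistency of optimal matching-based clustering for mixtures of Markov chains. arXiv:2609.21985.

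\bibitem{KLM} \textsc{Kiwi, M., Loebl, M., Matou\v{s}ek, J.} (2005). Expected length of the longest common subsequence for large alphabets. \textit{Adv. Math.} \textbf{197}, 480--498.

\bibitem{LMSZ} \textsc{Lember, J., Matzinger, H., Sova, J., Zucca, F.} (2016). Lower bounds for moments of global scores of pairwise Markov chains. arXiv:1602.05560.

\bibitem{LMT} \textsc{Lember, J., Matzinger, H., Torres, F.} (2012). The rate of the convergence of the mean score in random sequence comparison. \textit{Ann. Appl. Probab.} \textbf{22}, 1046--1058.

\bibitem{LMV} \textsc{Lember, J., Matzinger, H., Vollmer, A.} (2014). Optimal alignments of longest common subsequences and their path properties. \textit{Bernoulli} \textbf{20}, 1292--1343.

\bibitem{Le} \textsc{Leonov, V. P.} (1961). On the dispersion of time-dependent means of a stationary stochastic process. \textit{Theory Probab. Appl.} \textbf{6}, 87--93.

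\bibitem{LN} \textsc{Licea, C., Newman, C. M.} (1996). Geodesics in two-dimensional first-passage percolation. \textit{Ann. Probab.} \textbf{24}, 399--410.

\bibitem{L} \textsc{Lueker, G. S.} (2009). Improved bounds on the average length of longest common subsequences. \textit{J. ACM} \textbf{56}, Article 17.

\bibitem{P} \textsc{Paulin, D.} (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \textit{Electron. J. Probab.} \textbf{20}, no. 79.

\end{thebibliography}

\end{document}
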